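# How Adaptive Pair Selection Drives Attraction–Repulsion Gossip to Disagreement on Complete Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gossip with symmetric attraction and repulsion updates of constant strength is considered. The meeting pairs are chosen by a scheduler that sees the past, but not the outcome of the next meeting. For independent pair selection, Shi, Johansson and Johansson found a topology-free measure $D_0$ whose sign decides mean-square stability. We ask how many nodes a scheduler needs in order to turn a small positive $D_0$ into almost sure divergence. Fix the attraction strength in $(0,1)$, a positive repulsion strength, and a neglect probability below one. On the complete graph, the answer is of order $\log(1/D_0)$ as $D_0\downarrow0$. Below one constant multiple of this size, every persistently connected schedule gives almost sure agreement. Above another, some persistently connected schedule gives almost sure divergence from every initial value that is not a consensus. Moreover, $D_0\le0$ is necessary and sufficient for almost sure agreement under all persistently connected schedules on networks of all sizes.

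## 1 Introduction

### 1.1 Motivation

Gossip models leave two things to chance: who meets whom, and what happens at the meeting. In applications the first is often under outside control. A router orders the messages, and a recommender system decides which users see each other. Such a scheduler cannot alter a state or make a node misbehave. How much damage can it do?

The model of [1] gives this question a precise form. Two nodes that meet attract each other with probability $\alpha$ and strength $T$, repel each other with probability $\gamma$ and strength $S$, and neglect each other with probability $\beta$. When the pairs are drawn independently from a connected graph, the sign of
$$D_0=S(1+S)\gamma-T(1-T)\alpha$$
decides whether the expected squared disagreement decays or grows. This growth may come entirely from rare sample paths. Indeed, a network of given size still agrees almost surely (a.s.) when $D_0$ is positive and small. We ask whether a scheduler can realize the expected growth on almost every path, and how many nodes it needs.

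A heuristic suggests a polynomial answer. A meeting is a slightly favorable bet in which the pair stakes its share of the squared disagreement. As in Kelly's problem [2], the bet helps in the long run only if this share is $O(D_0)$. Among $n$ evenly spaced states the smallest share is of order $n^{-3}$. We show that logarithmically many nodes nevertheless suffice.

### 1.2 Related Work

Randomized gossip was analyzed in [3]. For symmetric updates of constant strength, [1, Theorem 5] gives a.s. agreement when $D_0<0$. Its a.s. divergence statement requires $T\ne1/2$ and a sufficiently large $D_0$. Later work on signed networks obtained a.s. divergence under sufficiently strong repulsion [4, 5]. Heavy tails caused by mean-square instability were studied in [6], and Lyapunov exponents of a Gaussian consensus model in [7]. In these works the interactions are not selected on the basis of the states.

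State-dependent interactions have been studied for nonnegative weights, for instance by Touri and Langbort [8] and by Chazelle [9]. Divergence cannot occur there. The closest precedent for our method is [9], where geometrically weighted potentials and recursive constructions give bounds on the $s$-energy that are exponential in $n$. We use both ideas in a different form.

Our proofs borrow several other tools. Collisions that conserve energy only in the mean appear in kinetic theory [10], and our coupling is of Tanaka's type [11]. The order on measures in Section 4 is the 4-convex order of [12]. The cancellation argument is due to Lieb and Yngvason [13], and its combination with convex separation is familiar from resource theories [14]. We are not aware of earlier bounds on the network size that a scheduler needs in order to force divergence.

### 1.3 Main Contribution

Consider symmetric updates with fixed $0<T<1$, $S>0$ and $\beta<1$. Call a selection policy persistently connected if the pairs that meet infinitely often a.s. form a connected graph. We prove the following.

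- There is $c>0$ such that $D_0\le c^n$ implies a.s. agreement under every persistently connected policy on $n$ nodes.
- For every $D_0>0$, some persistently connected policy on a sufficiently large complete graph gives a.s. divergence from every initial value that is not a consensus.
- For small $D_0$, such a policy exists with $O(\log(1/D_0))$ nodes. By the first statement, this order is optimal.

Thus $D_0=0$ is an exact almost sure threshold when the network size and the schedule are both arbitrary. The case $T=1/2$ is included.

### 1.4 Outline

Section 2 defines the problem, and Section 3 shows what no scheduler can do. Section 4 shows how a scheduler can reshape the distribution of states when $D_0=0$. Section 5 constructs the divergent policy and concludes with the main result, Theorem 3. Section 6 lists open questions.

## 2 Problem Definition

We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$, and $\delta_x$ for the unit mass at $x$. The *energy* of a set of nodes is the sum of their squared states.

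### 2.1 Node Pair Selection

The node set is $\mathcal V=\{1,\dots,n\}$ with $n\ge3$. Node $i$ has state $x_i(k)\in\mathbb R$ at time $k$.

**Definition 1 (Policy).** A policy selects one pair of distinct nodes at each time. The pair is a measurable function of the initial value, the earlier pairs and outcomes, and private random numbers.

We refer to two assumptions.

**A1.** *(Persistent Connectivity)* Almost surely, the pairs selected infinitely often form a connected graph on $\mathcal V$.

**A2.** *(Complete Underlying Graph)* Every pair is available to the policy.

### 2.2 State Evolution

Let the selected nodes have states $y+d$ and $y-d$. The symmetric update of [1] is
$$(y+d,\ y-d)\longmapsto(y+\xi d,\ y-\xi d).\tag{1}$$
The *multiplier* $\xi$ is drawn after the selection, independently of the past. It equals

- $1-2T$ with probability $\alpha$ *(attraction)*,
- $1$ with probability $\beta$ *(neglect)*,
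- $1+2S$ with probability $\gamma$ *(repulsion)*.

We fix $T\in(0,1)$, $S>0$ and $\beta\in[0,1)$, and let $\gamma$ vary with $\alpha=1-\beta-\gamma$. Put
$$\bar\xi=1+2S,\qquad D=\mathbf E\xi^2-1=4D_0,\qquad D_{\log}=\mathbf E\log|\xi|\in[-\infty,\infty).$$
A meeting preserves the sum of the states. It changes the energy by $2(\xi^2-1)d^2$, which has conditional mean $2Dd^2$.

### 2.3 Problem

Let $\mathcal H(k)=\max_ix_i(k)-\min_ix_i(k)$. An initial value is *nontrivial* if $\mathcal H(0)>0$.

**Definition 2.** As in [1], *agreement* means $\mathcal H(k)\to0$, and *divergence* means $\limsup_k\mathcal H(k)=\infty$.

We seek the sizes $n$ for which some policy satisfying A1 gives a.s. divergence from every nontrivial initial value.

### 2.4 Model Rationale

Repulsion represents a fault that occurs at a fixed rate, and the policy represents an attacker who controls only the order of communication. Such an attacker could prevent agreement by isolating a node, which A1 forbids. Divergence requires more: the attacker must amplify the disagreement using faults that it can neither cause nor predict.

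## 3 Impossibility Theorems

We first show that divergence is impossible when $D_0$ is exponentially small in $n$.

**Theorem 1.** *There is $c=c(T,S,\beta)\in(0,1)$ such that, if $D_0\le c^n$, then all states converge a.s. under every policy and from every initial value. If A1 also holds, agreement is achieved a.s.*

*Proof.* For nonempty $A\subseteq\mathcal V$, let $R_A^2$ be the sum of squared deviations of the states in $A$ from their mean, with $R_A\ge0$. Suppose that $i$ and $j$ meet, with states $y\pm d$ and $d>0$. Nothing changes if $d=0$. Let $\Delta$ denote the conditional expected change of a quantity.

Step 1. Let $i,j\in A$, and let $R,R'$ be the values of $R_A$ before and after the meeting. Then $R^2\ge2d^2$ and $R'^2-R^2=2(\xi^2-1)d^2$. Hence $R'\le\bar\xi R$ and $|R'-R|\ge|\xi^2-1|d^2/(\bar\xi R)$. The identity
$$R'-R=\frac{R'^2-R^2}{2R}-\frac{(R'-R)^2}{2R}$$
gives
$$\Delta R_A\le\frac{Dd^2}{R_A}-\frac{c_0d^4}{R_A^3}\le D_+d-\frac{c_0d^4}{R_A^3},\tag{2}$$
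where $c_0=8(1-\beta)\min\{T(1-T),S(1+S)\}^2/\bar\xi^2$.

Step 2. Let $J$ be nonempty and disjoint from $\{i,j\}$, and put $A=J\cup\{i,j\}$. We claim that
$$\Delta\big(R_{J\cup\{i\}}+R_{J\cup\{j\}}\big)\le D_+d+\frac{C_0d^4}{R_A^3},\tag{3}$$
where $C_0$ depends only on $\bar\xi$. Translate the states so that $J$ has mean zero, and set
$$\phi(x)=\Big(R_J^2+\tfrac{|J|}{|J|+1}x^2\Big)^{1/2},\qquad F(u)=\phi(y+u)+\phi(y-u),\qquad w=(R_J^2+y^2)^{1/2}.$$
The left side of (3) is $\mathbf EF(\xi d)-F(d)$. Also,
$$R_A^2=R_J^2+\tfrac{2|J|}{|J|+2}y^2+2d^2\le2w^2+2d^2.$$
The function $\phi$ is 1-Lipschitz. Where it is positive, differentiation gives $0\le\phi''\le1/\phi$ and $|\phi''''|\le15/\phi^3$. There are two cases.

(i) Suppose $d\ge w/(4\bar\xi)$. Then $R_A=O(d)$ and $|F(\xi d)-F(d)|\le2\bar\xi d$, so (3) holds.

(ii) Suppose $d<w/(4\bar\xi)$. Then $R_A\le2w$, $\phi(y)\ge w/\sqrt2$, and $\phi(y+u)\ge w/4$ for $|u|\le\bar\xi d$. On this range,
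$$F(u)=F(0)+\phi''(y)u^2+O(u^4/w^3).$$
Since $0\le\phi''(y)d^2\le d$, we again obtain (3).

Step 3. Put $\Lambda=\max(1,C_0/c_0)$ and
$$V=\sum_{A\ne\emptyset}\Lambda^{|A|}R_A.$$
For each nonempty $J$, the weighted last term of (3) is absorbed by the weighted last term of (2). Singletons contribute nothing, and $R_{\{i,j\}}=\sqrt2d$. Therefore
$$\Delta V\le\Lambda^2d\Big(2(1+\Lambda)^{n-2}D_+-\frac{c_0}3\Big).$$
With $c=\min(1,c_0/48)/(1+\Lambda)$, the hypothesis gives $\Delta V\le-c_0\Lambda^2d/6$.

Since $V\ge0$, the half-gaps $d_k$ of the selected pairs satisfy $\mathbf E\sum_k|d_k|<\infty$. A state moves by at most $(1+\bar\xi)|d_k|$ at time $k$, so all states converge a.s. Two nodes that meet infinitely often have the same limit, because $d_k\to0$. $\square$

There is a counterpart for agreement.

**Theorem 2.** *If $D_{\log}\ge0$, then agreement has probability zero under every policy and from every nontrivial initial value.*

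*Proof.* Here $\xi\neq0$ a.s. Let $L=R_{\mathcal V}^2$ and $s_k=2d_k^2/L(k)\in[0,1]$. By concavity,
$$\log\frac{L(k+1)}{L(k)}=\log(1-s_k+s_k\xi_k^2)\ge s_k\big(\log\xi_k^2-2D_{\log}\big).$$
The last terms are bounded martingale differences. Their partial sums a.s. either converge or are unbounded in both directions. Hence $L(k)\to0$ has probability zero. $\square$

## 4 Selection vs. Balanced Updates

From now until Theorem 3, we allow any multiplier law in (1) with $|\xi|\le\bar\xi$. A multiplier $\xi^0$ is *balanced* if $\mathbf E(\xi^0)^2=1$ and $|\xi^0|$ is not a.s. constant. In that case $\mathbf E|\xi^0|<1<\mathbf E(\xi^0)^4$.

This section concerns a fixed balanced multiplier. Put $I=[-3,3]$ and $B=12\bar\xi$.

### 4.1 A Continuum of Nodes

For finite positive measures on $I$, write $\mu\preceq\nu$ if their moments of orders $0,1,2,3$ agree and
$$\int(x-z)_+^3\,d\mu\le\int(x-z)_+^3\,d\nu\qquad\text{for all }z.$$
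We need one criterion for this order.

**Lemma 1.** *Let $1\le a,b\le3$ and $0<h<1$. Let $\mu$, $\rho$, $\sigma$ be finite positive measures on $[-a,b]$, $\{-a,0,b\}$, $[-h,h]$, respectively. Suppose that $\mu$ and $\rho+\sigma$ have the same moments of orders $0,1,2,3$, and that*
$$\int x^2\Big(1-\frac{x_-}a-\frac{x_+}b\Big)d\mu\ge(1+h)\int x^2\,d\sigma.\tag{4}$$
*Then $\mu\preceq\rho+\sigma$.*

*Proof.* Since $(x-z)_+^3=(x-z)^3+(z-x)_+^3$, reflection reduces the claim to $z\ge0$. The case $z\ge b$ is trivial. For $0\le z<b$, put
$$\kappa=\frac{(b-z)^3}{b^2(1+b/a)},\qquad g(x)=\kappa x^2\Big(1+\frac xa\Big)-(x-z)_+^3.$$
Then $g$ vanishes at $-a,0,b$, and $g(x)\le\kappa(1+h)x^2$ on $[-h,h]$. On $[0,b]$ we have $(x-z)_+\le x(b-z)/b$. It follows that $g(x)\ge\kappa x^2(1-x_-/a-x_+/b)$ on $[-a,b]$.

Thus (4) gives $\int g\,d\mu\ge\int g\,d(\rho+\sigma)$. The polynomial part of $g$ has the same integral on both sides, which proves the claim. $\square$

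Let $W$ be the quadratic Wasserstein distance between measures of equal mass. Consider two operations on finite positive measures on $I$.

- A *move* replaces a part $t(\delta_{y+d}+\delta_{y-d})$ of the measure by $t\,\mathbf E(\delta_{y+\xi^0d}+\delta_{y-\xi^0d})$, where $t>0$ and $y\pm\bar\xi d\in I$. It costs nothing.
- A *jump* replaces $\mu$ by any $\mu'$ of the same mass, at cost $W(\mu,\mu')$.

Write $\mu\rightsquigarrow\nu$ if there are finite chains of moves and jumps from $\mu$ to $\nu$ with arbitrarily small total cost.

**Lemma 2.** *If $\mu\preceq\nu$, then $\mu\rightsquigarrow\nu$.*

*Proof.* Step 1. The relation $\rightsquigarrow$ is transitive. It is preserved when both measures are multiplied by a positive number, or when a common measure is added to both. It is also closed under weak limits: if the limiting mass is nonzero, rescale to that mass and add a jump at each end.

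These properties imply a cancellation law. Suppose $\mu+\omega\rightsquigarrow\nu+\omega$. Converting one copy of $\mu$ at a time gives $r\mu+\omega\rightsquigarrow r\nu+\omega$ for every positive integer $r$. Dividing by $r$ and letting $r\to\infty$ gives $\mu\rightsquigarrow\nu$.

Step 2. The set $\mathcal C=\{\nu'-\mu':\mu'\rightsquigarrow\nu'\}$ is a convex cone of signed measures. If $\nu-\mu=\nu'-\mu'$ with $\mu'\rightsquigarrow\nu'$, then $\mu+\mu'\rightsquigarrow\mu+\nu'=\nu+\mu'$. By cancellation, $\nu-\mu\in\mathcal C$ is equivalent to $\mu\rightsquigarrow\nu$.

In particular, the negative part of each element of $\mathcal C$ is related to its positive part. For a norm-bounded sequence in $\mathcal C$, both parts converge weakly along a subsequence. By Step 1, every weak* limit of the sequence lies in $\mathcal C$.

Closed balls of $C(I)^*$ are weak* metrizable, so $\mathcal C$ meets each of them in a weak* closed set. The Krein–Šmulian theorem [15, V.12] states that a convex set with this property is weak* closed.

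Step 3. Suppose $\nu-\mu\notin\mathcal C$. By separation, some $f\in C(I)$ has nonnegative integral against all elements of $\mathcal C$, while $\int f\,d(\nu-\mu)<0$. In particular,
$$\mathbf E\big[f(y+\xi^0d)+f(y-\xi^0d)\big]\ge f(y+d)+f(y-d)\qquad\text{if }y\pm\bar\xi d\in I.\tag{5}$$
Property (5) is preserved by composition with affine maps of $I$ into itself, and by averaging. We may therefore shrink the argument slightly and mollify. This gives a smooth $f$ that satisfies (5) and $\int f\,d(\nu-\mu)<0$.

As $d\to0$, the difference of the two sides of (5) is
$$\tfrac1{12}\big(\mathbf E(\xi^0)^4-1\big)f''''(y)d^4+o(d^4).$$
Hence $f''''\ge0$. Taylor's formula and $\mu\preceq\nu$ now give
$$\int f\,d(\nu-\mu)=\frac16\int_If''''(z)\int(x-z)_+^3\,d(\nu-\mu)(x)\,dz\ge0,$$
a contradiction. $\square$

### 4.2 Finitely Many Nodes

Let $\mu_x=N^{-1}\sum_i\delta_{x_i}$ for $x\in\mathbb R^N$.

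**Proposition 1.** *Let the multiplier be balanced, and let $\varepsilon>0$. The following holds for all sufficiently large $N$. For every $x\in I^N$ and every probability measure $\nu$ on $I$ with $\mu_x\preceq\nu$, some policy on these $N$ nodes stops at a state $x'$ with*
$$\mathbf P\big(W(\mu_{x'},\nu)\le\varepsilon\big)\ge1-\varepsilon.$$
*For every sequence of outcomes bounded by $\bar\xi$ in modulus, this policy uses at most $N^2$ meetings and keeps all states in $[-B,B]$.*

*Proof.* Fix an integer $s\geq2$ with $(2+4B^2)/s\le\varepsilon^2$, and then $\kappa>0$ with $36s\kappa^2\le\varepsilon$. The pairs of probability measures on $I$ related by $\preceq$ form a compact set. Choose a finite $\kappa$-net in this set and, by Lemma 2, a chain of cost at most $\kappa$ for each member. We follow the chain of the first member that is within $\kappa$ of $(\mu_x,\nu)$ in both coordinates. Since there are finitely many chains, the terms $o(1)$ below are uniform as $N\to\infty$.

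Step 1. Sort the nodes and set every $s$th one aside as a spare. The empirical distribution function of the other $N'$ nodes differs from that of $\mu_x$ by $O(1/N)$. Give each of these nodes a *marker*, a point of $I$ that initially equals its state.

Treat the moves of the chain in order. For a move starting from $\omega+t(\delta_{y+d}+\delta_{y-d})$, fix a configuration of $N'$ points of $I$ with $\lfloor tN'\rfloor$ designated points at each of $y\pm d$. Choose its other points so that, with mass $1/N'$ each, they converge weakly to $\omega$.

Relocate the markers to this configuration, preserving their order. This changes no state. Then pair the designated markers at $y+d$ with those at $y-d$ and let their nodes meet. Apply to each pair of markers the same linear map (1) as to its nodes. The markers remain in $I$.

By the law of large numbers and bounded convergence, the $W$-distance from the markers' empirical measure to the next measure of the chain tends to zero in $L^2$. Let $r_l$ be the root mean square displacement in the $l$th relocation. The triangle inequality gives
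$$\sum_l(\mathbf Er_l^2)^{1/2}\le2\kappa+o(1).\tag{6}$$
The final distance from the markers to $\nu$ also has $L^2$ norm at most $2\kappa+o(1)$.

Step 2. Whenever a node leaves $[-12,12]$, retire it and hand its marker to an unused spare. For the analysis, allow unlimited fictitious spares at $0$ after the real ones. The real policy stops if one of these is needed. Only nodes in $[-12,12]$ meet, so all states stay in $[-B,B]$. The number of meetings is $O(N)$, hence at most $N^2$.

Define
$$\mathcal E=\frac1{N'}\Big(\sum_{\text{markers}}(\text{state}-\text{marker})^2+\#\{\text{retired nodes}\}\Big),$$
which is initially zero. The differences between states and markers also evolve by (1). As the multiplier is balanced, a meeting preserves the conditional mean of $\mathcal E$. A retirement replaces a term exceeding $81$ by at most $36+1$. A relocation increases $\sqrt{\mathcal E}$ by at most $r_l$. By (6) and Minkowski's inequality, the final value satisfies $\mathbf E\mathcal E\le9\kappa^2$ for large $N$.

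Step 3. By Markov's inequality, with probability at least $1-36s\kappa^2$, both $\mathcal E$ and the squared distance from the markers to $\nu$ are at most $1/(2s)$. On this event at most $N/(2s)\le\lfloor N/s\rfloor$ nodes retire, so no fictitious spare is used. The nodes holding markers are then within $\sqrt{2/s}$ of $\nu$, and the other nodes form a fraction at most $1/s$. Convexity of $W^2$ gives $W(\mu_{x'},\nu)^2\le(2+4B^2)/s$. $\square$

## 5 Selection vs. Excess Repulsion

We now perturb a fixed balanced multiplier $\xi^0$.

**A3.** *(Small Excess)* We have $|\xi|\le\bar\xi$ and $0<D=\mathbf E\xi^2-1\le1/2$. The laws of $\xi$ and $\xi^0$ are within $\zeta$ in total variation.

The idea is as follows. Meetings inside a group produce a little energy, but they also spread the tails of the group, so that it must eventually be restored. A group at scale $1$ can restore a group at scale $h$ at a cost of order $h^3$ to itself, whereas the energy it collects scales as $h^2$. Each additional scale thus multiplies the yield by a factor of order $1/h$, and needs only a constant number of nodes.

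Fix a rational $v_0\in(0,1/40]$. In Sections 5.1 and 5.2, the constants $C$, $C_1$ and those in $O(\cdot)$ depend only on $\bar\xi$ and $v_0$. The remaining parameters are chosen in this order:

1. $h>0$ is small, and $\eta=h^6$.
2. $K$ is a large integer such that $\ell=v_0K$ is an even integer.
3. $\zeta>0$ is small.

None of them depends on $D$.

### 5.1 One Scale

A *fresh half* consists of $K$ nodes, of which $\ell/2$ are within $\eta$ of $1$, $\ell/2$ are within $\eta$ of $-1$, and the rest are within $\eta$ of $0$. A fresh half *at scale $h$* is such a configuration multiplied by $h$.

A *working group* consists of $2K$ nodes in $[-B,B]$, divided into

- a *load* of $K$ nodes in $[-Bh,Bh]$,
- a *reservoir*, each of whose nodes is within $\eta$ of one of three points $-a,0,b$,
- at most $h^3K$ *parked* nodes.

Let $\rho$ put mass $1/K$ at the corresponding point for each reservoir node, and let $v=\int x^2d\rho$. We require $1\le a,b\le2$ and $v_0\le v\le1/2$. We also require the sum of the states of the group, and that of the load, to be at most $8\eta K$ in modulus. These conditions imply
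$$\int x\,d\rho=O(h^3).\tag{7}$$
Write the energy of the load as $Ku$, and put
$$\theta=h^3+(v_0h^2-u)_+\in[h^3,h^2].$$

**Lemma 3.** *Suppose A2 and A3 hold. There is $C_1\ge2$ such that every working group can perform a sequence of at most $4K^2$ internal meetings, called a stroke, with the following properties.*

*(i) All states stay in $[-B,B]$. The energy changes by $KY$, where $\mathbf EY\ge0$ and $\mathbf EY^2\le\eta$.*

*(ii) The stroke succeeds with probability at least $1-\eta$. On success, the unparked nodes split into a fresh half at scale $h$, a reservoir with parameters $a'\ge a$, $b'\ge b$ and $v'$, and at most $\eta K$ other nodes. Moreover,*
$$C_1\theta\le\max(a',b')-\max(a,b)\le2C_1\theta,\qquad-v_0C_1\theta\le v'-v\le Ch^2.\tag{8}$$

*Proof.* By reflection we may assume $a\le b$. Let $\mu$ put mass $1/K$ at each unparked node, and set
$$\sigma=\tfrac12(v_0+\eta/2)(\delta_{-h}+\delta_h),\qquad e_p=\int x^p\,d(\mu-\sigma).$$
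The polynomial $x(x+a)(x-b)$ vanishes on the support of $\rho$. Together with (7), this gives
$$e_0=2+O(h^3),\qquad e_1=O(h^3),$$
$$e_2=v+u-v_0h^2+O(h^3),\qquad e_3=(b-a)v+O(h^3).$$
In particular, $v-O(\theta)\le e_2\le v+O(h^2)$. Define
$$b'=b+C_1\theta,\qquad a'=\frac{b'e_2-e_3}{e_2-b'e_1}=b'-(b-a)\frac v{e_2}+O(h^3).$$
The implied constants here and below do not depend on $C_1$, provided $C_1h^2\le1/2$. Taking $C_1$ large and then $h$ small, we obtain
$$a+C_1\theta/2\le a'\le b+2C_1\theta\le3.$$

Let $\rho'$ be the measure on $\{-a',0,b'\}$ of total mass $e_0$ with
$$\rho'(\{-a'\})=\frac{e_2-b'e_1}{a'(a'+b')},\qquad\rho'(\{b'\})=\frac{e_2+a'e_1}{b'(a'+b')}.\tag{9}$$
These masses are positive, and the mass at $0$ is at least $5/4$. The first two moments of $\rho'$ are $e_1$ and $e_2$. The third is $(b'-a')e_2+a'b'e_1$, which equals $e_3$ by the choice of $a'$.

The measure $\mu$ is supported on $[-a',b']$. Counting the reservoir and the load separately, we find
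$$\int x^2\Big(1-\frac{x_-}{a'}-\frac{x_+}{b'}\Big)d\mu\ge\frac{v_0C_1\theta}6+u-O(h^3).$$
For large $C_1$, this exceeds $(1+h)\int x^2d\sigma=v_0h^2+O(h^3)$. Lemma 1 gives $\mu\preceq\rho'+\sigma$.

Apply Proposition 1 to the unparked nodes, with target $(\rho'+\sigma)/e_0$ and with $\varepsilon$ small in terms of $h$. Declare success if the final distance is at most $\varepsilon$. If $\zeta\le\varepsilon/(4K^2)$, coupling the multipliers shows that success has probability at least $1-2\varepsilon$ under A3.

On success, the number of unparked nodes within $\eta h$ of each of the five atoms is $K$ times its mass, up to an error $O(K\varepsilon^2/(\eta h)^2)$. For small $\varepsilon$ we can therefore extract a fresh half at scale $h$. The remaining nodes within $\eta h$ of $-a',0,b'$ form the new reservoir, and at most $\eta K$ nodes are left. We have $v'=e_2+O(\eta)$, so (8) holds for large $C_1$.

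Finally, $Y=O(\varepsilon)$ on success and $|Y|\le2B^2$ always. Thus $\mathbf EY^2\le\eta$ for small $\varepsilon$. Since $D>0$ and the number of meetings is bounded, $\mathbf EY\ge0$. $\square$

### 5.2 Many Scales

**Proposition 2.** *Suppose A2 and A3 hold. Let $m\ge2$ satisfy $2^{m-1}\ge K/D$. Suppose that $2K$ nodes form two fresh halves, and that $2Km$ other nodes are within $\eta h^m$ of $0$. Some policy on these nodes stops after a bounded number of meetings and, with probability at least $3/4$, leaves at least $K/40$ nodes in each of $[-3,-1/2]$ and $[1/2,3]$.*

*Proof.* Divide the nodes into *levels* $0,\dots,m$ of $2K$ nodes each, with the two fresh halves in level $0$. The states of level $j$ are measured in units of $h^j$ unless stated otherwise. Each level is alive or dead, and initially only level $0$ is alive.

A level begins each life as two fresh halves. It is then a working group with $a=b=1$ and $v=2v_0$, no parked nodes, and $K$ nodes near $0$ as its load.

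The living level with the largest index acts, as follows.

- Level $m$ holds one meeting between a node near $1$ and a node near $-1$, and dies.
- A level $j<m$ *renews* the dead level $j+1$. Sort level $j+1$ and split it into the nodes of odd and of even rank. Level $j$ performs a stroke and exchanges the resulting fresh half for the odd half, which becomes its load. It then does the same with the even half. A new life of level $j+1$ begins.

Exchanges only relabel nodes. The nodes left over after a stroke are parked. If a stroke does not succeed, its level dies at once by *failure*. After a completed renewal, level $j$ dies *full* if $v>1/4$. Otherwise it dies *old* if $\max(a,b)>3/2$. The policy stops when level $0$ dies.

We show in three steps that level $0$ is likely to die full.

Step 1. We check by induction that Lemma 3 applies to every stroke. Each level stays in $[-B,B]$ in its own units. By (8) and the stopping rules, $\max(a,b)\le2$ and $v\le1/2$ throughout a life. Hence $C_1\sum\theta\le1$ over its successful strokes. It follows that $v\ge v_0$, that a life has at most $h^{-3}$ strokes, and that at most $h^3K$ nodes are parked.

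It remains to bound the sums of states. Let $\Sigma_j$ be the sum over levels $j,\dots,m$ in absolute units, with $\Sigma_{m+1}=0$. We claim that
$$|\Sigma_j|\le4\eta Kh^j.\tag{10}$$
This holds initially, and $\Sigma_j$ changes only in an exchange between levels $j-1$ and $j$.

The sums of the odd and even halves of level $j$ differ by at most $2Bh^j$. A fresh half has sum at most $\eta Kh^j$ in modulus. After the first exchange of a renewal, the new $|\Sigma_j|$ is therefore at most
$$\tfrac12|\Sigma_j+\Sigma_{j+1}|+(\eta K+B)h^j\le4\eta Kh^j.$$
After the second, it is at most $2\eta Kh^j+|\Sigma_{j+1}|\le4\eta Kh^j$. This proves (10), which implies the required bounds for each level and each load.

Let $N_j$ be the number of lives of level $j$. Then
$$N_0=1,\qquad N_{j+1}\le h^{-3}N_j,\tag{11}$$
so the total number of meetings is bounded.

Step 2. We account for the energy. An *action* is a stroke or a meeting of level $m$. Let action $t$ be taken by level $j(t)$, and let it change the absolute energy by $Kh^{2j(t)}Y_t$. Write $\bar Y_t$ for the conditional mean of $Y_t$ given the past. Then $\bar Y_t\ge0$, and the conditional variance is at most $\eta$. This holds at level $m$ too, where $Y_t=O(1/K)$ and $\bar Y_t\ge D/K$.

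For a life $\lambda$ of level $j$, define
$$G_\lambda=\sum_{t\in\lambda}h^{2(j(t)-j)}\bar Y_t\ge0,\qquad M_\lambda=\sum_{t\in\lambda}h^{2(j(t)-j)}(Y_t-\bar Y_t).$$
The sums run over all actions taken during that life, by any level.

Let $KU_\lambda$ be the energy of level $j$, in its own units, when the life ends. During the life only levels $j,\dots,m$ act, and no node enters or leaves their union. In the same units, the levels after $j$ always have total energy $O(Kh^2)$. Thus
$$U_\lambda=2v_0+G_\lambda+M_\lambda+O(h^2).\tag{12}$$

The absolute energy of the whole system is always $O(K)$. Hence $\mathbf E\sum_th^{2j(t)}\bar Y_t\le C$. Summing over the lives of level $j$, we obtain
$$\mathbf E\sum_\lambda G_\lambda\le Ch^{-2j},\qquad\text{and in particular}\qquad\mathbf EN_m\le\frac{CK}Dh^{-2m}.\tag{13}$$

The level of an action, and the lives to which it belongs, are known before it is taken. Orthogonality of martingale differences and (11) give
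$$\mathbf E\sum_\lambda M_\lambda^2\le\eta\sum_{i\ge j}h^{4(i-j)}h^{-3}\,\mathbf EN_i\le2h^3\,\mathbf EN_j.$$
By the Cauchy–Schwarz inequality,
$$\mathbf E\sum_\lambda|M_\lambda|\le h\,\mathbf EN_j.\tag{14}$$

Step 3. We count the deaths of a level $j<m$.

*Failure.* A life has at most $h^{-3}$ strokes, each failing with conditional probability at most $\eta$. The expected number of failures is at most $h^3\mathbf EN_j$.

*Full.* Such a life has $U_\lambda\ge1/5$, so $G_\lambda+|M_\lambda|\ge1/10$ by (12). By (13) and (14), the expected number of these lives is at most $Ch^{-2j}+10h\mathbf EN_j$.

*Old.* Such a life has $\sum\theta\ge1/(4C_1)$ by (8). Its first three strokes contribute at most $3h^2\le1/(8C_1)$.

In every later stroke, the load is the odd or even half of level $j+1$ as it stood at the end of some life $\lambda'$. Each $\lambda'$ is used in this way at most twice. The energies of the two halves differ by at most $4B^2$ in the units of level $j+1$. By (12), for small $h$ and large $K$,
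$$u=h^2\big(U_{\lambda'}/2+O(1/K)\big)\ge v_0h^2-h^2|M_{\lambda'}|-h^3.$$
Hence $\theta\le2h^3+h^2|M_{\lambda'}|$. By (14), the expected number of old deaths is at most $48C_1h^3\mathbf EN_{j+1}$.

At most one life of each level is unfinished when the policy stops. Put $y_j=h^{2j}\mathbf EN_j$. Adding the three bounds and absorbing the small multiples of $\mathbf EN_j$, we obtain
$$y_j\le C+Chy_{j+1}\le C+\tfrac12y_{j+1},\qquad1\le j<m.$$
By (13) and the choice of $m$, we conclude that $y_1\le2C+2^{1-m}CK/D\le3C$.

The probability that level $0$ fails or dies old is therefore at most $h^3+48C_1hy_1\le1/4$. Otherwise it dies with $v>1/4$ and $1\le a,b\le2$. Formula (9), applied to $\rho$ and combined with (7), shows that $\rho$ then has mass at least $(1/4-O(h^3))/8\ge1/40$ at each of $-a$ and $b$. $\square$

### 5.3 Disagreement Divergence

**Proposition 3.** *Let $\xi^0$ be balanced. There are $\zeta,C_2>0$, depending only on its law and on $\bar\xi$, with the following property. If A2 and A3 hold and $n\ge C_2\log(1/D)$, then some policy satisfying A1 gives a.s. divergence from every nontrivial initial value.*

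*Proof.* There is $\chi\in(0,1)$ such that, for all small $\zeta$,
$$\mathbf E|\xi|<1,\qquad\mathbf P(|\xi|\ge1+\chi)\ge\chi.$$
Choose an integer $g$ with $(1+\chi)^g\ge1000$, and a positive rational $v_0\le\chi^g/80$. Choose $h,K,\zeta$ as above, and put $m=\lceil\log_2(K/D)\rceil+1$. For a suitable $C_2$, the hypothesis gives $n\ge2K(m+2)$.

Place the origin at the average of all states, which is conserved. Let $r$ be the smaller of two numbers: the mean of the $\ell$ largest states, and minus the mean of the $\ell$ smallest. At a nontrivial state, $0<r\le\mathcal H$. The policy works in rounds that tend to increase $r$.

Step 1. Any set of nodes can be *averaged* to arbitrary precision in a.s. finite time. First let each of its pairs meet once. Then repeatedly select its two extreme nodes, and let them meet until their gap has at least halved. This happens a.s. because $\mathbf E|\xi|<1$. Each halving reduces the sum of squared deviations in the set by a fixed fraction and preserves its mean.

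By continuity, any finite sequence of exact averagings can be approximated as closely as we wish. We describe the next step using exact averagings.

Step 2. Let $r$ have its value at the start of the round. Let $\mathcal P$ consist of the $\ell$ largest nodes, $\mathcal Q$ of the $\ell$ smallest, and $\mathcal Z$ of the rest. Average these sets, obtaining values $p\ge r$, $q\le-r$ and $z$. Since the states sum to zero, $|z|\le\max(p,-q)/100$.

While $\max(p,-q)>r$, take whichever of $\mathcal P,\mathcal Q$ has the value of larger modulus. Average it with $\ell$ nodes of $\mathcal Z$, and average $\mathcal Z$ again. This multiplies its value by a factor in $[0.49,0.51]$. We end with $p,-q\in[0.49r,r]$ and $|z|\le r/100$.

Averaging $\mathcal P$ with $k$ nodes of $\mathcal Z$ now gives the value $z+(p-z)\ell/(\ell+k)$. It is above $r/5$ for $k=\ell$ and below $r/5$ for $k=5\ell$. Choose an intermediate $k$ for which it is within $r/\ell$ of $r/5$. Treat $\mathcal Q$ in the same way, using other nodes of $\mathcal Z$. Keep $2\ell$ nodes from each of the two resulting sets, and average all the others. Their common value is within $r/\ell$ of zero.

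For the rest of the round, use this value as the origin and $r/5$ as the unit. With $K$ large and the averagings precise enough, $2\ell$ nodes are within $\eta$ of each of $\pm1$, and all others are within $\eta h^m$ of $0$.

Step 3. Leave $\ell$ nodes near each of $\pm1$ untouched. They ensure that the next value of $r$ is at least $r/6$, whatever happens. Apply Proposition 2 to $2K(m+1)$ of the other nodes, including the remaining nodes near $\pm1$.

If it succeeds, form $\lceil K/40\rceil$ disjoint pairs across the two intervals, and let each pair meet $g$ times. Each pair starts with gap at least $1$ and midpoint in $[-2,2]$. Independently, with probability at least $\chi^g$, it ends with one state at least $498$ and the other at most $-498$.

The expected number of such pairs is at least $2\ell$. For large $K$ there are at least $\ell$ of them with probability at least $2/3$. The next value of $r$ is then at least $99r$.

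Thus every round multiplies $r$ by at least $1/6$, and by at least $99$ with conditional probability at least $1/2$. Along the rounds, $\log r$ stochastically dominates a random walk with positive drift, so $r\to\infty$ a.s.

Finally, the pairs used in Step 2 of each round form a connected graph on $\mathcal V$. One such graph recurs infinitely often, which gives A1. $\square$

We return to the multiplier of Section 2 and combine Theorem 1 with Proposition 3.

**Theorem 3.** *Suppose A2 holds. Fix $T\in(0,1)$, $S>0$ and $\beta\in[0,1)$. Then $D_0=0$ is the exact threshold for a.s. agreement over all network sizes and all policies satisfying A1. More precisely:*

*(i) If $D_0\le0$, then for every $n$, every policy satisfying A1 gives a.s. agreement from every initial value.*

*(ii) If $D_0>0$, then for all sufficiently large $n$, some policy satisfying A1 gives a.s. divergence from every nontrivial initial value.*

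*(iii) There are $c_1,c_2,D_*>0$, depending only on $T,S,\beta$, such that for $0<D_0\le D_*$ the conclusion of (i) holds whenever*
$$n\le c_1\log(1/D_0),$$
*and the conclusion of (ii) holds whenever*
$$n\ge c_2\log(1/D_0).$$

*Proof.* Theorem 1 gives (i) and the first half of (iii).

For the second half, let $\gamma_0\in(0,1-\beta)$ be the value of $\gamma$ at which $D_0=0$. The corresponding multiplier is balanced. Its total variation distance from the actual multiplier is
$$\gamma-\gamma_0=\frac{D_0}{S(1+S)+T(1-T)}.$$
Hence A3 holds for small $D_0>0$, and Proposition 3 applies with $D=4D_0$.

For (ii), first suppose $D_{\log}<0$. Define a compound meeting as follows. With probability $w$ the pair meets once. Otherwise it meets until the product of its multipliers has modulus at most $1/2$, which takes a.s. finite time.

A compound meeting has the form (1), with a multiplier $\xi_w$ bounded by $\bar\xi$. The moment $\mathbf E\xi_w^2$ is affine in $w$. It is at most $1/4$ at $w=0$ and exceeds $1$ at $w=1$. Thus $\xi_{w_0}$ is balanced for some $w_0\in(0,1)$, and $\xi_w$ satisfies A3 for $w$ slightly above $w_0$. Apply Proposition 3 to compound meetings.

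Now suppose $D_{\log}\ge0$. Then $\xi\ne0$ a.s., so a nontrivial state remains nontrivial. The random walk with steps $\log|\xi|$ is a.s. unbounded above. At stage $k$, let every pair meet once, and then let two nodes with distinct states meet until their gap exceeds $k$. This policy satisfies A1 and gives divergence. $\square$

**Remark 1.** Uniformly random selection needs exponentially more nodes. In that case $\mathbf E(d^2\mid x)=R_{\mathcal V}^2/(2(n-1))$. The first inequality in (2) and Jensen's inequality show that $\mathbf ER_{\mathcal V}$ decays geometrically if $D<c_0/(2(n-1))$. Divergence therefore requires $n$ to be at least of order $1/D_0$.

**Remark 2.** The scheduler need not read the states if it learns the past outcomes. It can run the divergent policy on a simulated nontrivial initial value. By linearity, the initial values for which $\mathcal H$ stays bounded then a.s. form a proper subspace. By Fubini's theorem, the real network diverges a.s. for Lebesgue almost every initial value.

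## 6 Conclusions

For symmetric updates of constant strength, control of the meeting order alone turns any mean-square instability into almost sure divergence on a sufficiently large complete network. The required size is of order $\log(1/D_0)$ as $D_0\downarrow0$. Our constant $c_2$ comes from a compactness argument, and we do not know whether the least such size divided by $\log(1/D_0)$ has a limit. Theorem 1 holds on every underlying graph, but the divergent policy uses all pairs. The corresponding problems for graphs of bounded degree and for asymmetric updates remain open.

## References

[1] G. Shi, M. Johansson, and K. H. Johansson, "How agreement and disagreement evolve over random dynamic networks," arXiv:1208.3398, 2012.

[2] J. L. Kelly, "A new interpretation of information rate," *Bell System Technical Journal*, vol. 35, 1956.

[3] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, "Randomized gossip algorithms," *IEEE Trans. Information Theory*, vol. 52, 2006.

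[4] G. Shi, A. Proutiere, M. Johansson, J. S. Baras, and K. H. Johansson, "The evolution of beliefs over signed social networks," *Operations Research*, vol. 64, 2016. arXiv:1307.0539.

[5] G. Shi, C. Altafini, and J. S. Baras, "Dynamics over signed networks," *SIAM Review*, vol. 61, 2019. arXiv:1706.03362.

[6] J. Wang and N. Elia, "Distributed averaging under constraints on information exchange: emergence of Lévy flights," *IEEE Trans. Automatic Control*, vol. 57, 2012.

[7] E. Crane and S. Volkov, "Gaussian consensus processes and their Lyapunov exponents," arXiv:2405.04951, 2024.

[8] B. Touri and C. Langbort, "On endogenous random consensus and averaging dynamics," arXiv:1401.3217, 2014.

[9] B. Chazelle, "A sharp bound on the $s$-energy and its applications to averaging systems," arXiv:1802.01207, 2018.

[10] J. A. Carrillo, S. Cordier, and G. Toscani, "Over-populated tails for conservative-in-the-mean inelastic Maxwell models," arXiv:0801.2626, 2008.

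[11] F. Bolley and J. A. Carrillo, "Tanaka theorem for inelastic Maxwell models," arXiv:math/0604332, 2006.

[12] M. Denuit, C. Lefèvre, and M. Shaked, "The $s$-convex orders among real random variables, with applications," *Mathematical Inequalities and Applications*, vol. 1, 1998.

[13] E. H. Lieb and J. Yngvason, "The physics and mathematics of the second law of thermodynamics," *Physics Reports*, vol. 310, 1999.

[14] T. Fritz, "Resource convertibility and ordered commutative monoids," *Mathematical Structures in Computer Science*, vol. 27, 2017.

[15] J. B. Conway, *A Course in Functional Analysis*, 2nd ed., Springer, 1990.
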